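# Localized Bounded Norm ReLU Nets Have No Singular Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a two-layer ReLU network with infinite width and bounded weight norm is a measure, and it may be carried by very rough sets of volume zero. We study when localization of the function rules this out. In every dimension $d\ge2$, we prove that a compactly supported function of finite representational cost belongs to $W^{2,1}$. Thus any singular part of the Hessian forces infinite cost, which extends a lower bound of Ongie, Willett, Soudry and Srebro for piecewise linear functions. We then show how far the hypothesis can be relaxed. For $d\ge3$, decay like $|x|^{-1-\varepsilon}$ suffices and decay like $|x|^{-1+o(1)}$ does not. For $d=2$, no rate of decay suffices. The planar lower bound rests on a new projection theorem: if the Fourier transform of a measure vanishes on an open double cone, then almost every projection of the measure is absolutely continuous.

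## 1 Introduction

When a two-layer ReLU network of unrestricted width is trained with weight decay, the price of a function is the least weight norm needed to represent it. Ongie et al. (2020) computed this price, the $\mathcal R$-norm, and found a contrast among localized functions in dimension $d\ge2$. Smooth bumps have finite cost, while generic piecewise linear bumps have infinite cost (their Proposition 5). This lower bound is the source of their depth separation.

A crease of a piecewise linear function is the simplest case of *singular curvature*, by which we mean a nonzero part of the Hessian carried by a set of volume zero. Infinite width nets produce much subtler cases. A continuum of units with different directions can place all its creases inside a Besicovitch set, and these units can nearly cancel far from the origin. We ask whether the lower bound holds for all singular curvature, and how much localization it needs. We show the following:

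- For every $d\ge2$, a compactly supported function with singular curvature has infinite cost. No structure is assumed on the function or on its singular set. (Section 4)
- For $d\ge3$, polynomial decay can replace compact support, and the critical exponent is exactly $1$. (Section 4)
- For $d=2$, functions of finite cost with singular curvature can decay faster than any prescribed rate. (Section 4)
- The resulting regularity $W^{2,1}$ cannot be improved to $W^{2,p}$ for any $p>1$. (Section 5.2)

### 1.1 Related Work

McCarty (2023) proved the conjecture of Ongie et al. that a function of finite cost with finitely many linear pieces is a finite network. That work also treats countably many polyhedra covering $\mathbb R^d$. E and Wojtowytsch (2022) showed that the points of non-differentiability of a Barron function lie in countably many proper affine subspaces. These results concern jumps of the gradient, and do not control singular curvature where the gradient is continuous. Embedding theorems on bounded domains, such as those of Li and Wang (2026), cannot give $W^{2,1}$ regularity, since those spaces contain a single ReLU.

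If the Fourier transform of a measure vanishes on a double cone, its projections onto lines *in that cone* are absolutely continuous. Refinements of this observation underlie the dimension bounds of Roginskaya and Wojciechowski (2006) and the rectifiability theorem of Ayoush and Wojciechowski (2017). Rudin (1969) and Bergqvist (2023) give related null sets for pluriharmonic measures. Our problem concerns the remaining directions, in which the Fourier transform is unconstrained.

Unions of hyperplanes were studied by Marstrand (1979) and by Falconer and Mattila (2016). Our argument for $d\ge3$ uses the same duality as the latter, together with the energy method of Kaufman (1968) and energies of signed measures as in Hare and Roginskaya (2004). The planar proof borrows the counting of non-flat scales from David and Semmes (1993), energies restricted by direction as in Chang and Tolsa (2020), and a martingale stopping argument as in Pisier and Xu (1988). Our examples use Besicovitch sets, and random Cantor sets in the spirit of Shmerkin and Suomala (2015).

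## 2 Infinite Width ReLU Networks and Their Hessians

Consider finite nets $\sum_i a_i[w_i\cdot x-b_i]_++v\cdot x+c$ with $|w_i|=1$. The cost $\|f\|_{\mathcal R}$ is the least limiting value of $\sum_i|a_i|$ along sequences of such nets converging locally uniformly to $f$. It is a seminorm, it is lower semicontinuous for this convergence, and
$$\|f\circ T\|_{\mathcal R}\le \operatorname{Lip}(T)\,\|f\|_{\mathcal R}\quad\text{for affine }T.\tag{1}$$

We use two results of Ongie et al. By their Proposition 3, $\|f\|_{\mathcal R}\le C_d\|(-\Delta)^{(d+1)/2}f\|_1$ for Lipschitz $f$. In the plane this gives $\|f\|_{\mathcal R}\le C\|f\|_{W^{4,1}}$. By their Theorem 1 and Lemma 10, the cost is finite exactly when
$$f(x)=\int_{\mathbb S^{d-1}\times\mathbb R}\big([w\cdot x-b]_+-[-b]_+\big)\,d\alpha(w,b)+v\cdot x+c$$
for a finite signed measure $\alpha$ invariant under $(w,b)\mapsto(-w,-b)$. In that case
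$$D^2f=\int ww^\top\,\mathcal H^{d-1}|_{\{w\cdot x=b\}}\,d\alpha(w,b).\tag{2}$$
So $f$ has no singular curvature exactly when $f\in W^{2,1}_{\rm loc}$.

Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. A hyperplane with $w_d\ne0$ is a graph $y=a+t\cdot x'$. Let $\gamma$ be the image of $|w_d|\alpha$ in the coordinates $(t,a)$. Since $\alpha$ is even, $|\gamma|$ is the image of $|w_d||\alpha|$. Put $\Pi_{x'}(t,a)=a+t\cdot x'$. Fourier transforms have kernel $e^{-i\zeta\cdot q}$.

**Lemma 1.** *Suppose $\|f\|_{\mathcal R}<\infty$.*

*(a) If $f(x',\cdot)\in L^1$, then $\widehat\gamma(\xi x',\xi)=-\xi^2\int f(x',y)e^{-i\xi y}dy$.*

*(b) Suppose that, whichever coordinate is taken as $y$, the measure $\Pi_{x'}|\gamma|$ is absolutely continuous for almost every $x'$. Then $f\in W^{2,1}_{\rm loc}$.*

*Proof.* We have $\partial_y^2f(x',\cdot)=\Pi_{x'}\gamma$, which gives (a). For (b), let $E$ be a Borel null set. Almost all its vertical sections are null, so $\iint 1_E(x',a+t\cdot x')\,d|\gamma|\,dx'=0$. Using each coordinate in turn, we find that $|\alpha|$-almost every hyperplane meets $E$ in an $\mathcal H^{d-1}$-null set. Now apply (2). ∎

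## 3 Projections of Measures with Spectrum in a Cone

We detect absolute continuity with a standard criterion.

**Lemma 2** (Mattila, 1995, Theorem 2.12). *A finite positive measure $\sigma$ on $\mathbb R$ is absolutely continuous if $\liminf_{w\to0}\sigma([s-w,s+w])/w<\infty$ for $\sigma$-almost every $s$.*

Our main tool is the following theorem, proved in Appendix A.

**Theorem 1.** *Let $\mu$ be a finite signed measure on $\mathbb R^2$. Suppose that, outside some ball, $\widehat\mu$ vanishes on a nonempty open double cone. Then the projection of $|\mu|$ in almost every direction is absolutely continuous.*

Here is the mechanism. At a typical point and at most scales, $\mu$ resembles a multiple of length on a line. A projection can be singular only if these lines keep returning close to its direction. The slope of such a line is the ratio of the masses on a vertical and a horizontal slice, so it changes only when mass leaves the line.

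While the density stays above $e^{-L}$, the changes between flat scales have bounded total size on average, and nearly zero mean. Fix a resolution $h$. Changes much smaller than $h$ cancel, and changes much larger than $h$ skip most directions. A suitable $h$ makes the remaining changes total $O(\log L/L)$, which is summable over $L=2^k$.

## 4 Representational Cost of Localized Functions

**Theorem 2.** *Suppose that either*

*(a) $d\ge2$ and $f$ has compact support, or*

*(b) $d\ge3$ and $|f(x)|\le C(1+|x|)^{-1-\varepsilon}$ for some $\varepsilon>0$.*

*If $f\notin W^{2,1}_{\rm loc}$, then $\|f\|_{\mathcal R}=\infty$.*

*Proof.* Part (b) is proved in Appendix B and contains (a) for $d\ge3$. Let $d=2$, and let $f$ have finite cost and vanish for $|x'|>R$. By Lemma 1(a) and continuity, $\widehat\gamma(\tau,\xi)=0$ for $|\tau|>R|\xi|$. The same holds with the coordinates exchanged. Theorem 1 and Lemma 1(b) give $f\in W^{2,1}_{\rm loc}$. ∎

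The next result, proved in Appendix C, marks the limits of this lower bound.

**Theorem 3.** *(a) For every continuous $\Phi:\mathbb R^2\to(0,\infty)$, there is a function $f$ with singular curvature such that $|f|\le\Phi$ and $\|f\|_{\mathcal R}<\infty$.*

*(b) For every $d\ge3$, there is a nonzero $f$ with $\|f\|_{\mathcal R}<\infty$ that is locally affine outside a closed null set and satisfies $0\le f(x)\le|x|^{-1+o(1)}$ as $|x|\to\infty$.*

## 5 Consequences and Discussion

### 5.1 Piecewise linear functions

Call $f$ piecewise linear in the wide sense if it is affine on each of countably many measurable sets covering almost all of $\mathbb R^d$. If such an $f$ lies in $W^{2,1}_{\rm loc}$, then $D^2f=0$ almost everywhere, so $f$ is affine. Hence, for $d\ge3$, a nonzero function of this kind with finite cost can be $O(|x|^{-s})$ for every $s<1$, and for no $s>1$. We do not decide the endpoint $s=1$.

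### 5.2 Sobolev spaces

Theorem 2 gives a necessary condition to go with the sufficient Sobolev condition of Ongie et al. Its integrability exponent is optimal. Take a nonzero $g\in C_c^\infty$ and set $g_k(x',y)=2^{-k}g(x',2^ky)$. By (1), $\|g_k\|_{\mathcal R}\le\|g\|_{\mathcal R}$, while $\|\partial_y^2g_k\|_p=2^{k(1-1/p)}\|\partial_y^2g\|_p$. Translate the $g_k$ to have disjoint supports in a bounded set. Then $\sum k^{-2}g_k$ has compact support and finite cost, and lies in no $W^{2,p}$ with $p>1$.

# Appendices

## A Proof of Theorem 1

### A.1 Slices, cutoffs and dyadic intervals

Subtracting $\mu*k$, with $k$ Schwartz and $\widehat k=1$ on the exceptional ball, changes $\mu$ by an absolutely continuous measure. After a linear change of variables, we may therefore assume
$$\widehat\mu(\zeta)=0\quad\text{whenever }|\zeta_1+\zeta_2|>|\zeta|/100.\tag{3}$$

Put $\nu=|\mu|$. If $\widehat\varphi\in C_c^\infty$, then $\widehat{\varphi\mu}$ has bounded support on each axis, so both marginals of $\varphi\mu$ are absolutely continuous. Such $\varphi$ are dense in $L^1(\nu)$, so the same holds for $\nu$. Thus, for $i=1,2$, we can write $\mu=\int\mu^i_s\,ds$ and $\nu=\int\nu^i_s\,ds$, where the *slice* $\nu_s^i=|\mu_s^i|$ is carried by the line $\{q_i=s\}$.

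Fix the three dyadic grids on $\mathbb R$ given by the one-third trick, and their nine products. Every interval or square of side $l$ lies in a grid interval or square of side at most $6l$.

By the maximal and differentiation theorems, the positive part of $\mu$ is concentrated on countably many compact sets $G$ of the following kind. There are $K,r_*>0$ such that, for all $p\in G$ and $i=1,2$:

- **(G1)** Both $\Theta(p,r):=\nu(B(p,r))/r$ and $n_i(p,r):=\nu^i_{p_i}(B(p,r))$ are at most $K$ for all $r>0$.
- **(G2)** We have $\mu(B)\ge0.99\,\nu(B)>0$ if $B$ is a ball centered at $p$, or a grid square containing $p$, of diameter at most $10^4r_*$. For such balls also $\mu^i_{p_i}(B)\ge0.99\,\nu^i_{p_i}(B)$.
- **(G3)** The number $p_i$ is a Lebesgue point of $P_i\varphi(s):=\int\varphi\,d\mu_s^i$ for every $\varphi\in C_c$.

The same applies to $-\mu$, so it suffices to treat $\nu|_G$ for one such $G$. Integrating over radii extends (G2) to radially decreasing weights centered at $p$. A *scale* is a power of two that is at most $r_*$. Throughout, $L$ is a large parameter. Implicit constants do not depend on $L$, on points or on scales.

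We measure smoothness by
$$[\varphi]_\rho=\int|\widehat\varphi(\zeta)|e^{\sqrt{\rho|\zeta|}}d\zeta,\qquad\text{so that}\qquad|\varphi|+\rho|\nabla\varphi|\lesssim[\varphi]_\rho .$$
All cutoffs are built from fixed functions of Gevrey class $3/2$. Hence a cutoff at scale $r$, supported in a ball of radius $O(r)$, has $[\varphi]_r\lesssim1$.

**Lemma 3.** *Let $p\in G$, $\operatorname{supp}\varphi\subset B(p,R)$ and $\rho\le R$.*

*(a) If $|\zeta|\ge1/\rho$ and $|\zeta_1+\zeta_2|\ge|\zeta|/10$, then $|\widehat{\varphi\mu}(\zeta)|\lesssim R[\varphi]_\rho e^{-c\sqrt{\rho|\zeta|}}$.*

*(b) For $m=0,1,2$ and $\Lambda\ge1$,*
$$\|(P_i\varphi)^{(m)}\|_\infty\lesssim(\Lambda/\rho)^{m+1}\|P_i\varphi\|_1+R\rho^{-m-1}[\varphi]_\rho e^{-c\sqrt\Lambda}.$$

*Proof.* Take $\widehat k\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,1/2)$. Set $\lambda=|\zeta|/100$ and $g=\varphi-\varphi*\lambda^2k(\lambda\,\cdot)$. By (3), $\widehat{\varphi\mu}(\zeta)=\widehat{g\mu}(\zeta)$.

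Everywhere $|g|\lesssim[\varphi]_\rho e^{-\sqrt{\rho\lambda/2}}$. Since $\lambda R\gtrsim1$, also $|g(q)|\lesssim[\varphi]_\rho(1+|q-p|/R)^{-4}$. Integrating the geometric mean of these bounds with (G1) gives (a). For (b), apply Fourier inversion on the $i$th axis and split at frequency $\Lambda/\rho$. ∎

We use the continuous version of $P_i\varphi$. By (G3), it equals the slice integral at $s=p_i$ for every $p\in G$.

**Lemma 4.** *Let $\sigma$ be a finite positive measure on $\mathbb R$. For $I$ in a dyadic grid, let $\omega(I)$ be the mass of its lighter half.*

*(a) At most $\sigma(\mathbb R)/\lambda$ intervals have $\omega(I)\ge\lambda$.*

*(b) If $\eta=e^{-\varepsilon L}$ with $\varepsilon>0$ fixed, then*
$$\sum_{\sigma(I)\ge e^{-3L}}\min\{\omega(I),\eta\sigma(I),1\}\lesssim\sigma(\mathbb R).$$

*Proof.* Among the halves of $n$ distinct dyadic intervals there are $n+1$ disjoint ones. This proves (a), and handles the terms of (b) with $\omega(I)\ge1$.

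Every other nonzero term is the $\sigma$-integral of $\min\{1,\eta\sigma(I)/\omega(I)\}$ over the lighter half of $I$. The intervals contributing at a given point form a chain $I_1\supset I_2\supset\cdots$ with
$$e^{-3L}\le\sigma(I_{k+1})\le\omega(I_k)\le\min\{1,\sigma(I_k)/2\}.$$
The chain has $O(L)$ members, and at most $2+6/\varepsilon$ of them satisfy $\omega(I)\le\sqrt\eta\,\sigma(I)$. The sum at that point is therefore at most $2+6/\varepsilon+O(L\sqrt\eta)$. ∎

### A.2 Most scales are flat

For a line $\ell$ of positive slope, let $\ell_i(s)$ be its point with $i$th coordinate $s$. For $\theta>0$, let $\theta_i$ be the density of the $i$th marginal of $\theta\mathcal H^1|_\ell$. The slope of $\ell$ is $\theta_1/\theta_2$.

**Definition 1.** A scale $r$ is *$\eta$-flat* at $p\in G$ if there are $\theta>0$ and a line $\ell\ni p$ with slope in $[0.8,1.25]$ such that
$$|P_i\varphi(s)-\theta_i\varphi(\ell_i(s))|\le\eta\theta[\varphi]_{\eta r}\tag{4}$$
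for all $i,s$ and all $\varphi$ supported in $B(p,1000r)$. We call $(\ell,\theta)$ a *witness*.

This is a closed condition on the point and the witness, so witnesses can be chosen measurably. For small $\eta$, testing with radial cutoffs and using (G2) gives
$$\Theta(p,tr)\asymp n_i(p,tr)\asymp\theta\quad(0.1\le t\le500),\qquad\nu(B(p,r/2))\ge0.4\,\nu(B(p,r)).\tag{5}$$
Suppose also that $r'\in\{r,r/2\}$ is $\eta$-flat at $p'$, with witness $(\ell',\theta')$ and $|p-p'|\le20r$. Test both with $\varphi$ and $(q_2-p_2)\varphi/r$, where $\varphi=1$ on $B(p,60r)$. This gives
$$\theta'/\theta=1+O(\eta),\qquad \ell,\ell'\text{ are }O(\eta r)\text{-close in }B(p,100r).\tag{6}$$

Say that $q\in G$ *drops* at $r$ if
$$n_1(q,10r)\ge\max\{e^{-4L},\,2n_1(q,e^{-4L}r)\}.$$
Each $q$ drops at $O(L^2)$ scales. Indeed, split the scales into $O(L)$ progressions of ratio at least $10e^{4L}$. Along the drops in one progression, $n_1(q,10r)$ halves each time and stays in $[e^{-4L},K]$.

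**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and put $\eta=e^{-\varepsilon L}$. Let $N(p)$ count the scales with $\Theta(p,r)\ge e^{-3L}$ that are not $\eta$-flat at $p$. For large $L$, $\int_GN\,d\nu\le\eta^{-720}$.*

*Proof.* Put $\delta=\eta^{120}$.

*Step 1: dominant scales.* Call a power of two $r$ *dominant* at $p$ if it maximizes $R^{-3/2}\nu(B(p,R))$ over powers of two $R\ge r$. By (5), if $r$ is dominant and flat, then $r/2$ is dominant.

Suppose $\Theta(p,r)\ge e^{-3L}$, and let $R\ge r$ be the least dominant radius. Then $\Theta(p,R)\ge(R/r)^{1/2}\Theta(p,r)$, so $R/r\le K^2e^{6L}$. If $R\ne r$, then either $R>r_*$ or $R$ is not flat. Hence $N(p)\lesssim L(1+N'(p))$, where $N'$ counts only the dominant scales among those counted by $N$.

*Step 2: branching slices.* Write $\Theta=\Theta(p,r)\ge e^{-3L}$ and $R=r/\delta$. Let $U(p,r)$ be the set of $u$ with $|u-p_1|\le1000r$ for which the slice $\nu_u^1$ has a grid interval $J$ satisfying
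$$\omega(J)\ge\delta^3\Theta,\qquad\delta^3r\le|J|\le24R,\qquad\operatorname{dist}(p_2,J)\le24R.$$
Call $r$ *branching* at $p$ if $|U(p,r)|>\delta r$.

For each scale $r$ and dyadic $\lambda$, take a maximal $r$-separated set of branching points with $\lambda\le\Theta<2\lambda$. The balls $B(p,r)$ cover these branching points, and each has mass at most $2\lambda|U(p,r)|/\delta$. A given pair $(u,J)$ serves $O(L/\delta)$ of the selected pairs $(p,r)$. By Lemma 4(a), the slice at $u$ has $O(\nu_u^1(\mathbb R^2)/(\delta^3\lambda))$ possible intervals $J$. Integrate in $u$ and sum over the $O(L)$ values of $\lambda$. We find that the number of branching scales has integral $O(L^2\delta^{-5})$ over $G$.

It remains to show that a dominant, non-branching scale is flat or is a drop. Then $\int_GN\,d\nu\lesssim L^3\delta^{-5}$, which proves the proposition.

*Step 3: approximation by a line.* Use coordinates $(u,v)$ centered at $p$, with $|u|\le1000r$. Let $\varphi$ be a cutoff equal to $1$ on $B(0,R)$ and supported in $B(0,2R)$. Set $m_0=P_1\varphi$ and $m_1=P_1(v\varphi)$. Dominance gives $\nu(B(0,2R))\lesssim\delta^{-3/2}\Theta r$. By Lemma 3(b) with $\Lambda=L^3$, both $|m_0'|$ and $|m_1''|$ are $O(L^9\delta^{1/2}\Theta/r)$. So there are a constant $c_0$ and an affine function $A$ with
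$$|m_0-c_0|\le\delta^{1/3}\Theta,\qquad|m_1-A|\le\delta^{1/3}\Theta r.\tag{7}$$

Enlarge $U(p,r)$ to a set $U$ by adding those $u$ with $\nu_u^1(B(0,2R))>\delta^{-2}\Theta$. Then $|U|\lesssim\delta^{1/2}r$. For $u\notin U$, start with a grid interval of length at most $24R$ containing $[-2R,2R]$. Pass repeatedly to the heavier half until the length is below $\delta^3r$. The discarded mass is at most $\delta^2\Theta$. Thus all but this much of the slice in $B(0,2R)$ lies within $\delta^3r$ of a height $g(u)\in[-2R,2R]$. Consequently
$$|P_1(\psi\varphi)(u)-m_0(u)\psi(u,g(u))|\lesssim\Theta\Big(\delta r\operatorname{Lip}\psi+\delta^2\sup_{|v|\le2R}|\psi|\Big).\tag{8}$$

Let $\psi_0$ be a radial cutoff equal to $1$ on $B(0,r)$ and supported in $B(0,2r)$. Then $\int P_1\psi_0\ge0.99\,\Theta r$, while $|P_1\psi_0|\lesssim L^3\Theta$ by Lemma 3(b). So $P_1\psi_0(u)\ge\Theta/10$ for some $u\notin U$. At this $u$, apply (7) and (8) to $\psi_0$ and to $\psi_0(\cdot/2)$. We obtain $\Theta\lesssim c_0\lesssim L^3\Theta$.

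Taking $\psi=v$ in (8) and using (7) gives
$$c_0|g-A/c_0|\lesssim\delta^{1/3}\Theta(r+|g|)\quad\text{off }U.$$
In particular, $|g|\lesssim r$ whenever $|A/c_0|\le1000r$. Let $\ell$ be the graph of $A/c_0$, and let $\mu_0=\theta\mathcal H^1|_\ell$ have first marginal $c_0\,du$.

Put $\rho=\delta^{1/20}r$, and let $\psi$ be supported in $B(0,1000r)$ with $[\psi]_\rho\le1$. Off $U$, the preceding estimates give $|P_1\psi-c_0\psi\circ\ell_1|\lesssim\delta^{1/3-1/20}\Theta$. On $U$, both terms are $O(L^3\delta^{-1/20}\Theta)$ by Lemma 3(b). Integrating in $u$ yields
$$\Big|\int\psi\,d(\mu-\mu_0)\Big|\le\delta^{1/4}\Theta r\,[\psi]_\rho.\tag{9}$$

*Step 4: uniform approximation.* Multiplication by $e^{-i\zeta\cdot q}$ with $|\zeta|\le1/\rho$ increases $[\psi]_\rho$ by at most a factor $e$. Take $\zeta$ normal to $\ell$ with $|\zeta|=1/\rho$. Then $|\widehat{\psi_0\mu_0}(\zeta)|=\int\psi_0\,d\mu_0$, so (9) gives $|\widehat{\psi_0\mu}(\zeta)|\gtrsim\Theta r$. Since $[\psi_0]_r\lesssim1$, Lemma 3(a) forces $|\zeta_1+\zeta_2|<|\zeta|/10$. Thus $\ell$ has slope in $[0.8,1.25]$, and $\theta\gtrsim\Theta$. Also $\ell$ meets $B(0,2r)$.

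Now apply Fourier inversion on either axis. Below frequency $1/\rho$, use (9). Above it, use Lemma 3(a) for $\mu$ and the smoothness of $\psi\circ\ell_i$ for $\mu_0$. As $\eta^4r/\rho=\delta^{-1/60}$, these tails are negligible, and
$$\|P_i\psi-\theta_i\,\psi\circ\ell_i\|_\infty\lesssim\delta^{1/5}\Theta\,[\psi]_{\eta^4r}.$$

If $\operatorname{dist}(p,\ell)\le\eta^3r$, translating $\ell$ to pass through $p$ adds an error $O(\eta^2\theta[\psi]_{\eta r})$, so $r$ is flat. Otherwise, radial cutoffs and (G2) give $n_1(p,\eta^4r)\lesssim\delta^{1/5}\Theta$ and $n_1(p,10r)\gtrsim\Theta$, so $p$ drops at $r$. ∎

### A.3 The flat directions form a small set

From now on, set
$$\eta=e^{-10^{-7}L},\qquad\eta_L=\eta^{1444},\qquad\text{so that}\qquad\eta_L^{-720}\le e^{L/4}.$$
Consider the lines witnessing $\eta_L$-flatness at $p$ at scales with $\Theta(p,r)\ge e^{-L}$. Let $E_L(p)$ be the $\sqrt{\eta_L}$-neighborhood of the set of their directions.

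**Proposition 2.** $\int_G|E_L(p)|\,d\nu(p)\lesssim\log L/L$.

*Proof.* Call $r$ *active* at $p$ if it is $\eta$-flat and $n_1(p,r)\ge e^{-2L}$. The active scales form runs of consecutive scales. By (5) and the monotonicity of $n_1$, every run except the last is followed by a scale counted by $N(p)$. So the number of runs has integral $O(\eta^{-720})$.

*Step 1: recording the slope.* At each active scale choose a witness, and let $y_{p,r}$ be the signed distance from its line. Let $\chi$ be an even cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$T_i(p,r)=\int\chi(y_{p,r}/r)\,d\mu^i_{p_i},\qquad X(p,r)=\log\frac{T_1(p,r)}{T_2(p,r)}.$$
On the slice, the integrand is supported in $B(p,4r)$, so (4) gives $T_i=\theta_i(1+O(\eta))$.

Every scale used to define $E_L(p)$ is active. At such a scale, (4) with the finer witness shows that $X$ is the logarithm of its slope, up to $O(\eta_L)$. It therefore suffices to bound the measure of the $O(h)$-neighborhood of the values of $X(p,\cdot)$, for one $h\in[\eta^{722},\eta^{721}]$.

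*Step 2: decomposing the increments.* Call $(p,r)$ a *step* if $r$ and $r/2$ are both active at $p$. Set
$$\tau_{p,r}=\chi(y_{p,r}/r)-\chi(2y_{p,r/2}/r),\qquad D_i=\int\tau_{p,r}\,d\mu^i_{p_i}.$$
By (6), in $B(p,100r)$ the function $\tau_{p,r}$ is supported where $0.4r\le|y_{p,r}|\le2r$. Hence $D_i=O(\eta\theta)$. By (5), also $|D_i|\lesssim\theta\,a(p,r)$, where
$$a(p,r)=\sum_i\log\frac{n_i(p,10r)}{n_i(p,r/4)}.$$
Expanding the logarithm gives
$$X(p,r/2)-X(p,r)=D_2/\theta_2-D_1/\theta_1+O(\eta\,a(p,r)).$$
By telescoping, the sum of $a(p,r)$ over active scales is $O(L)$.

Take a partition of unity $(w_{z,r})_{z\in r\mathbb Z^2}$ by cutoffs supported in $B(z,r)$. For each $j=(z_j,r_j)$ with $z_j\in r_j\mathbb Z^2$, choose a step $(p_j,r_j)$ with $|p_j-z_j|\le10r_j$, if one exists. Other indices are omitted. Write $(\ell^j,\theta^j)$ for the witness of this step. Let $\kappa_j$ be a cutoff equal to $1$ on $B(z_j,5r_j)$ and supported in $B(z_j,10r_j)$. Define
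$$\psi_j=w_{z_j,r_j}\tau_{p_j,r_j},\qquad Z_j(q)=\kappa_j(q)\left(\frac{P_2\psi_j(q_2)}{\theta^j_2}-\frac{P_1\psi_j(q_1)}{\theta^j_1}\right).$$

Let $(p,r)$ be a step with $r_j=r$ and $|p-z_j|\le10r$. By (6), $\theta_i^j/\theta_i=1+O(\eta)$ and $\psi_j-w_{z_j,r}\tau_{p,r}=O(\eta)$. On the slices through $p$, both functions are supported in $B(p,4r)\setminus B(p,r/4)$. In particular, $P_i\psi_j(p_i)\ne0$ implies $\kappa_j(p)=1$. Therefore
$$X(p,r/2)-X(p,r)=\sum_{r_j=r}Z_j(p)+O(\eta\,a(p,r)).\tag{10}$$

*Step 3: size and cancellation.* Put $M_j=\|P_1\psi_j\|_1+\|P_2\psi_j\|_1$ and $d_j=M_j/(\theta^jr_j)$. By (4), $|P_i\psi_j|\lesssim\eta\theta^j$, so $d_j\lesssim\eta$. Discard indices with $d_j=0$. We claim that
$$\sum_jM_j\lesssim1,\qquad\int_G|Z_j|\,d\nu\lesssim M_j,\qquad\Big|\int Z_j\,d\mu\Big|\lesssim\eta M_j,\tag{11}$$
$$\|Z_j\|_\infty+r_j\operatorname{Lip}Z_j\lesssim e_j:=d_j\big(L+\log(1/d_j)\big)^4.\tag{12}$$

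For the first bound, consider a slice $\sigma=\nu_s^i$ with $P_i\psi_j(s)\ne0$. By (4), it has mass $\gtrsim\theta^j$ within $r_j/10$ of $\ell_i^j(s)$. On this slice, the support of $\psi_j$ lies at distance between $0.4r_j$ and $4r_j$ from that point. Enclose both sets in a grid interval of length at most $48r_j$, and pass to heavier halves until the length is below $r_j/4$.

The final interval misses one of the two sets, so the discarded mass is at least the smaller of their masses. Each of the $O(1)$ intervals $I$ on the path has $\sigma(I)\gtrsim\theta^j\gtrsim e^{-2L}$. Hence
$$|P_i\psi_j(s)|\lesssim\sum_{I\text{ on the path}}\min\{\omega(I),\eta\sigma(I),1\}.$$
For fixed $s$, each $I$ serves $O(1)$ indices $j$. Lemma 4(b) and integration in $s$ give $\sum M_j\lesssim1$.

For the second bound, suppose a slice contains a point of $G\cap B(z_j,10r_j)$. By (G2) at that point and (4) at $p_j$, its mass in this ball is $O(\theta^j)$. Integrate each term of $Z_j$ along its own slices.

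For the third bound, (4) gives $P_i\kappa_j=\theta_i^j(1+O(\eta))$ on the support of $P_i\psi_j$. The main terms cancel, because $\int P_1\psi_j=\int P_2\psi_j$.

Finally, (12) is Lemma 3(b) with $\Lambda=C(L+\log(1/d_j))^2$ and $C$ large.

*Step 4: choosing the resolution.* As $h$ ranges over $[\eta^{722},\eta^{721}]$, there are $\gtrsim L/\log L$ disjoint intervals of the form $(hL^{-10},hL)$. By (11), we can choose $h$ so that
$$\sum_{hL^{-10}<d_j<hL}\int_G|Z_j|\,d\nu\lesssim\frac{\log L}{L}.\tag{13}$$

Cut the runs at $p$ at every step where $Z_j(p)\ne0$ for an index with $d_j\ge hL$. The number of cuts has integral $\lesssim\sum_{d_j\ge hL}\theta^jr_j\lesssim1/(hL)$. If $H(p)$ is the resulting number of runs, then
$$h\int_GH\,d\nu\lesssim\eta+1/L.\tag{14}$$

*Step 5: the small increments.* For $d_j\le hL^{-10}$, enclose $B(z_j,10r_j)$ in a grid square $Q_j$ of side at most $120r_j$. By (5), $\nu(Q_j)\lesssim\theta^jr_j$. Also $e_j^2\lesssim d_jhL^{-2}$, so
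$$\sum e_j^2\,\nu(Q_j)\lesssim hL^{-2}.$$
Split these indices into $O(1)$ families such that, within each family, the $Q_j$ are distinct, belong to one grid, and have side a fixed multiple of $r_j$. Fix one family.

Expand each function in martingale differences for $\nu$:
$$Z_j=c_j1_{Q_j}+\sum_{n\ge0}\Delta_nZ_j.$$
Here $c_j$ is the mean on $Q_j$, and $\Delta_n$ passes from generation $n$ to generation $n+1$ below $Q_j$. By (12), $|\Delta_nZ_j|\lesssim2^{-n}e_j1_{Q_j}$. For fixed $n$, these functions are orthogonal. Their partial sums, in order of decreasing scale, form a martingale with squared $L^2(\nu)$ norm
$$S_n\lesssim4^{-n}hL^{-2}.$$

Record this martingale each time it moves by at least $2^{-n}h$ from its last recorded value. The recorded sequence stays within $2^{-n}h$ of the martingale. By orthogonality of stopped increments, its total variation has integral at most $S_n/(2^{-n}h)$. Sum over $n$. The sum of the martingales is then within $2h$ of a sequence whose total variation has integral $O(L^{-2})$.

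To bound the means, put $\varsigma=d\mu/d\nu$. Then
$$c_j\mu(Q_j)=\int Z_j\,d\mu-\sum_n\langle\Delta_nZ_j,\varsigma\rangle_{L^2(\nu)}.$$
Since $p_j\in Q_j$, (G2), (11) and orthogonality give
$$\sum_j|c_j|\nu(Q_j)\lesssim\eta+\sum_n\sqrt{S_n}\,\|\varsigma\|_{L^2(\nu)}\lesssim\eta+\sqrt h.$$

*Step 6: covering the values.* Combine (10), (13) and Step 5. There is a sequence indexed by the scales, with total variation $V(p)$ satisfying $\int_GV\,d\nu\lesssim\log L/L$, such that on each run $X(p,\cdot)$ differs from it by a constant plus $O(h)$. The $O(h)$-neighborhood of the values of $X(p,\cdot)$ therefore has measure $O(V(p)+hH(p))$. Now use (14). ∎

### A.4 Conclusion

Fix a large power of two $L_0$. Assign to $(p,r)$ the least $L\in\{L_0,2L_0,4L_0,\dots\}$ with $\Theta(p,r)\ge e^{-L}$. Then $\Theta(p,r)\le\vartheta_L$, where $\vartheta_{L_0}=K$ and $\vartheta_L=e^{-L/2}$ otherwise.

For $p,q\in G$ with $r/2\le|p-q|<r$, call $q$ *aligned* with $p$ if $r$ is $\eta_L$-flat at $p$ and $q$ lies within $2\eta_Lr$ of the chosen line. We claim that
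$$\iint_{q\text{ not aligned with }p}\frac{d\nu|_G(q)\,d\nu|_G(p)}{|p-q|}<\infty.\tag{15}$$
Pairs at distance comparable to $r_*$ or larger contribute a finite amount. By Proposition 1, the non-flat scales assigned to $L$ contribute $O(\vartheta_Le^{L/4})$.

Suppose next that $r$ is flat at $p$ but $q$ is not aligned. Then (4) and (G2) give $n_1(q,\eta_Lr)\lesssim\eta_L\theta$ and $n_1(q,10r)\gtrsim\theta$, so $q$ drops at $r$. For given $q$ and $r$, the points $p$ concerned have mass $O(\vartheta_Lr)$, by (5). These pairs contribute $O(\vartheta_LL^2)$. Summing over $L$ proves (15).

Let $\mathcal T_w(p,e)$ be the $w$-neighborhood of the line through $p$ in direction $e$. A point $q$ belongs to it for a set of directions of measure $O(w/|p-q|)$. By (15) and Fatou's lemma, for almost every $(p,e)$ the non-aligned points of $G\cap\mathcal T_w(p,e)$ have mass $O(w)$ along a sequence $w\to0$.

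Suppose also that $e\notin\bigcup_{L\ge L_0}E_L(p)$. An aligned point at scale $r$ can lie in $\mathcal T_w(p,e)$ only if $r\lesssim w/\sqrt{\eta_L}$. So the aligned points in the tube have mass
$$\lesssim w\sum_L\vartheta_L/\sqrt{\eta_L}=O(w),$$
with a constant depending on $L_0$.

By Proposition 2, $\sum_{L=2^k}|E_L(p)|<\infty$ for almost every $p$. Hence almost every $e$ satisfies the last assumption for some $L_0$. By Fubini's theorem, for almost every $e$,
$$\liminf_{w\to0}\nu(G\cap\mathcal T_w(p,e))/w<\infty\quad\text{for }\nu\text{-almost every }p\in G.$$
Lemma 2 completes the proof of Theorem 1. ∎

## B Proof of Theorem 2(b)

Suppose $f$ has finite cost. Put $n=d-1\ge2$, and assume $\varepsilon<1$. Let $\beta_\xi$ be the $t$-marginal of $e^{-i\xi a}\gamma$. The decay of $f$ gives $\int|f(x',y)|^2dy\lesssim(1+|x'|)^{-1-2\varepsilon}$. By Lemma 1(a) and Plancherel's theorem, for almost every $\xi$,
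$$\int_{\mathbb R^n}|\widehat{\beta_\xi}(\zeta)|^2(1+|\zeta|)^{1+\varepsilon-n}d\zeta<\infty.\tag{16}$$

Fix such a $\xi$ and write $\beta=\beta_\xi$. Let $k$ be a smooth radially decreasing bump equal to $1$ on $B(0,\sqrt n)$, and set $u_r=k(\cdot/r)*\beta$. Apply the Sobolev inequality on the cubes $Q$ of a grid of side $r\le1$. Since $n>1+\varepsilon$, (16) gives
$$\sum_Q\sup_Q|u_r|^2\lesssim r^n\int|\widehat\beta(\zeta)|^2(1+r|\zeta|)^{-n}d\zeta\lesssim r^{1+\varepsilon}.$$

By differentiation of measures, $|\beta|$ is concentrated on countably many sets $G$ on which $|u_r(t)|\ge\frac12|\beta|(B(t,\sqrt n\,r))$ for all $r<r_G$. Hence $\sum_Q|\beta|(Q\cap G)^2\lesssim r^{1+\varepsilon}$. So the restriction of $|\beta|$ to $G$ has finite energy for the kernel $|t-t'|^{-1}$.

Choose a countable dense set of $\xi$ satisfying (16). If a Borel set $E$ is null for all these $|\beta_\xi|$, then $\gamma|_{E\times\mathbb R}$ has zero Fourier transform and so vanishes. It follows that $|\gamma|$ is a countable sum of positive measures $\gamma'$ whose $t$-marginals have finite energy. For each of them,
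$$\int_{|x'|\le R}\iint\frac{1\{|a-a'+(t-t')\cdot x'|\le w\}}{w}\,d\gamma'\,d\gamma'\,dx'\le C_R\iint\frac{d\gamma'\,d\gamma'}{|t-t'|}<\infty.$$
By Fatou's lemma and Lemma 2, $\Pi_{x'}\gamma'$ is absolutely continuous for almost every $x'$. Lemma 1(b) finishes the proof. ∎

## C Proof of Theorem 3

### C.1 Arbitrarily fast decay in the plane

For a compact set $S$ of pairs $(t,a)$, let $\mathcal A(S)$ be the area covered by the lines $y=a+tx$ in the strip $|x|\le1$. Besicovitch's construction gives a compact set with $\mathcal A=0$ that contains a line of each slope in $[0,1]$ (Mattila, 2015, Chapter 11). By continuity of measure, $\mathcal A$ changes little on passing to a sufficiently small neighborhood of a compact set.

Call $\beta$ *elementary* if it is a finite sum $\sum_l\varphi_l(t)\,dt\otimes\delta_{a_l}$, with distinct $a_l$ and $\varphi_l\in C_c^\infty(0,1)$. Put
$$F_\beta(x,y)=\int[y-tx-a]_+\,d\beta(t,a),\qquad\text{so that}\qquad\|F_\beta\|_{\mathcal R}\le\sqrt2\,\|\beta\|.$$
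Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

**Lemma 5.** *Let $\beta$ be elementary and $\delta>0$. There are $R\ge1$ and elementary measures $\beta^N$, $N\ge1$, with the following properties.*

*(a) $\beta^N(\mathbb R^2)=\beta(\mathbb R^2)$ and $\|\beta^N\|\le(1+\delta)\|\beta\|$. The support of $\beta^N$ lies within $O(1/N)$ of that of $\beta$, and $\mathcal A(\operatorname{supp}\beta^N)<\delta$.*

*(b) The function $g^N=\chi(x/R)(F_{\beta^N}-F_\beta)$ is $O(1/N)$ and is supported in a compact set independent of $N$. Moreover, $\|F_{\beta^N}-F_\beta-g^N\|_{\mathcal R}<\delta$.*

*Proof.* In a small neighborhood of the Besicovitch set, choose a finite union of segments $S=\bigcup_i\overline{J_i}\times\{A_i\}$, where the open intervals $J_i\subset(-1,2)$ cover $[0,1]$. We can make $\mathcal A(S)$ as small as we wish. Choose smooth $\chi_i\ge0$ supported in $\overline{J_i}$ with $\sum_i\sum_{k\in\mathbb Z}\chi_i(s-k)=1$.

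Lagrange interpolation at the nodes $A_i+j\Lambda$, $0\le j\le3$, gives a signed measure $m_i$ on these nodes with the same moments as $\delta_0$ through order three. As $\Lambda\to\infty$ we have $\|m_i\|\to1$. Fix $\Lambda$ so that all $\|m_i\|\le1+\delta$. Let $m_{il}^N$ be the image of $m_i$ under $A\mapsto a_l+A/N$, and define
$$\beta^N=\sum_{l,i,k}\varphi_l(t)\chi_i(Nt-k)\,dt\otimes m_{il}^N.$$
Its support lies in at most $C_\beta N$ translates of $S/N$, each with area $\mathcal A(S)/N$. The constant $C_\beta$ depends only on the number of terms of $\beta$. This proves (a).

By the moment conditions, $\int[z-A]_+\,d(m_i-\delta_0)(A)=Q_i''(z)$ for a compactly supported $Q_i$. Thus $F_{\beta^N}-F_\beta$ is a sum of $O(N)$ terms
$$N^{-2}u\big(x,\,N(y-a_l)-kx\big),\qquad u(x,z)=\int\kappa(s)Q_i''(z-sx)\,ds.$$
Here $|k|\le N+2$, and $\kappa(s)=\varphi_l((s+k)/N)\chi_i(s)$ has all derivatives bounded uniformly in $N$ and $k$. Each $u$ is bounded and supported where $|z|\lesssim1+|x|$. This gives the size and support of $g^N$.

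For $|x|\ge1$, integration by parts gives
$$u(x,z)=|x|^{-3}\int\kappa''\Big(\frac{z-\zeta}{x}\Big)Q_i(\zeta)\,d\zeta,$$
so all derivatives of $u$ are $O(|x|^{-3})$ there. Hence $(1-\chi(x/R))u$ has $W^{4,1}$ norm $O(1/R)$, and therefore cost $O(1/R)$. By (1),
$$\|F_{\beta^N}-F_\beta-g^N\|_{\mathcal R}\lesssim N\cdot N^{-2}\cdot N\cdot R^{-1}=R^{-1},$$
uniformly in $N$. Choose $R$ large. ∎

Start with an elementary probability measure $\beta_0$. Apply Lemma 5 repeatedly with $\delta=2^{-n}$ to obtain $\beta_n$ and $g_n$. At each stage $R$ is fixed before $N$, so we can take $N$ large enough that $|g_n|\le2^{-n}\Phi$. We can also arrange nested compact neighborhoods $S_n$ of $\operatorname{supp}\beta_n$ with $\mathcal A(S_n)<2^{-n}$.

Let $f=\sum_{n\ge1}g_n$. Then $|f|\le\Phi$. The $m$th partial sum differs from $F_{\beta_m}-F_{\beta_0}$ by a function of cost at most $1$, and the norms $\|\beta_m\|$ are bounded. By lower semicontinuity, $\|f\|_{\mathcal R}<\infty$.

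A subsequence of $\beta_n$ converges weakly to a measure $\beta$ with $\beta(\mathbb R^2)=1$ and $\mathcal A(\operatorname{supp}\beta)=0$. In the strip $|x|<1$ we have $f=F_\beta-F_{\beta_0}$. There $\partial_y^2F_\beta$ is carried by a null set. It is nonzero, since each vertical section $\Pi_x\beta$ has total mass $1$. On the other hand, $\partial_y^2F_{\beta_0}$ is absolutely continuous, since $\Pi_x\beta_0$ is so for $x\ne0$. Thus $f$ has singular curvature. ∎

### C.2 The critical exponent in higher dimensions

Put $n=d-1\ge2$. For each $N\ge2$ there is a set $P_N$ of $N$ points in $[0,1]^n$ with at most $C\log N$ points in any slab of width $5\sqrt n/N$. To see this, choose the points independently and uniformly. Within the cube, every such slab lies in one of $N^{O(1)}$ fixed slabs of width $O(1/N)$. Chernoff's inequality and a union bound give the claim.

Set $N_k=k+1$, $\rho_0=1$ and $\rho_k=\rho_{k-1}/(2N_k)$. Let $\tau$ be the law of $\sum_{k\ge1}\rho_{k-1}\xi_k$, where the $\xi_k$ are independent and uniform on $P_{N_k}$. Its support $T$ is covered by $2^{-k}/\rho_k$ cubes of side $2\rho_k$, so $\mathcal H^1(T)=0$.

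Suppose the sum lies in a given slab of width $\rho_k$. For each $j\le k$, the variable $\xi_j$ must then lie in a slab of width at most $5\sqrt n/N_j$ determined by $\xi_1,\dots,\xi_{j-1}$. This has probability at most
$$\prod_{j\le k}\frac{C\log N_j}{N_j}=\rho_k\prod_{j\le k}2C\log N_j=\rho_k^{1-o(1)}.$$
Since $\rho_{k+1}=\rho_k^{1+o(1)}$, every slab of width $w$ has $\tau$-measure at most $w^{1-o(1)}$ as $w\to0$, uniformly in the slab.

Define
$$f(x',y)=\int\big[\,1-|y-t\cdot x'|\,\big]_+\,d\tau(t).$$
The integrand is a combination of three ReLUs with bounded weights, so $f$ has finite cost. Also $f(0)=1$. The slab estimate gives $0\le f\le|x'|^{-1+o(1)}$, and $f$ vanishes unless $|y|\le1+C|x'|$. This is the required decay.

Finally, $f$ is locally affine outside the closed set $\{(x',y):y\in T\cdot x'+\{-1,0,1\}\}$. Every vertical section of this set is null because $\mathcal H^1(T)=0$, so the set has volume zero. ∎
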